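# The Detection Boundary for Interactions in High-Dimensional Logistic Regression with Dense Main Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for gene-environment interaction with more markers than subjects usually assume sparse genetic main effects, although many diseases are polygenic. We determine what can be detected without this assumption. Suppose there are $n$ subjects in each of two exposure groups and $p$ Gaussian markers with unknown covariance, where $n^{1+\epsilon}\le p\le n^2$. For interactions involving at most $k$ markers, the squared minimax separation in logistic regression is, up to a factor $n^{o(1)}$,

$$\frac{\min(k,\sqrt p)}{n}+\frac{p^{1/4}}{n}+\min\Big\{\frac{k^3}{n^3},\ \frac{p}{n^{3/2}},\ 1\Big\}.$$

A single polynomial-time test attains this boundary for all $k$. The first term is the classical rate without nuisance parameters. The other two show that dense main effects impose a polynomial cost on both very sparse and very dense interactions. For unrestricted interactions the rate is exact up to constants, and it tends to zero if and only if $p=o(n^{3/2})$. We also prove that the probit is the only smooth binary link for which the cost disappears.

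**Keywords:** Adaptive Test, Dense Nuisance Parameter, Gene-Environment Interaction, Minimax Separation

## 1. Introduction

Testing whether an exposure modifies the effects of a set of genetic markers involves two high-dimensional parameters: the interactions being tested and the main effects being adjusted for. Lin et al. (2013) estimated the main effects by ridge regression. Wu et al. (2020) used the truncated Lasso penalty and combined sums of powered scores into the adaptive aiSPU test, aiming at a correct size and high power for every sparsity level of the interactions. Their theory assumes sparse main effects. So do the tests of Ma et al. (2021) for logistic regression, Chen et al. (2023) for generalized linear models (GLMs), and Yang et al. (2022) for linear models.

Complex diseases, however, appear to involve very many small effects (Boyle et al., 2017). Wu et al. (2020) raised this issue and found by simulation that a weak polygenic background did little harm. It remained unknown whether any test can be both valid and adaptively powerful under a general polygenic background.

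The closest results for dense coefficients do not answer this question. Zhu and Bradic (2016) and Gao and Wang (2022) compared two *linear* regressions. The latter obtained essentially the classical sparse and dense detection rates when $p$ is below the total sample size. For GLMs, Chen et al. (2024) estimated linear and quadratic functionals when the design covariance is known or $p$ is a fraction of $n$. Without nuisance parameters, the boundary for a $k$-sparse vector $\beta$ is $n|\beta|^2\approx\min(k,\sqrt p)$ up to logarithms (Ingster et al., 2010; see Mukherjee et al., 2015, for binary outcomes). We call this the oracle rate.

We find the boundary for logistic regression with dense main effects and unknown covariance. It is $n|\beta|^2=n^{o(1)}\Psi(k)$, where

$$\Psi(k)=\min(k,\sqrt p)+p^{1/4}+\min\{k^3/n^2,\ p/\sqrt n,\ n\}.$$

For $p\le n^{3/2}$ there are five regimes.

| Number of interactions $k$ | Logistic link | Probit link and oracle |
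|---|---|---|
| $1$ to $p^{1/4}$ | $p^{1/4}$ | $k$ |
| $p^{1/4}$ to $p^{1/2}$ | $k$ | $k$ |
| $p^{1/2}$ to $n^{2/3}p^{1/6}$ | $\sqrt p$ | $\sqrt p$ |
| $n^{2/3}p^{1/6}$ to $n^{1/2}p^{1/3}$ | $k^3/n^2$ | $\sqrt p$ |
| $n^{1/2}p^{1/3}$ to $p$ | $p/\sqrt n$ | $\sqrt p$ |

In particular, no valid test detects a single interacting marker at the familiar scale $\sqrt{\log p/n}$ uniformly over the main effects. Detecting arbitrary interactions of small fixed size takes of order $p^{2/3}$ subjects under the logistic link, compared with $p^{1/2}$ under the probit link.

The cause is attenuation. Genetic effects that cannot be estimated act like an omitted covariate, and omitted covariates shrink the slopes of a binary regression (Neuhaus and Jewell, 1993). Under the logistic link the shrinkage depends on disease prevalence, so it differs between exposure groups and resembles an interaction. Our test determines the shrinkage as accurately as the data allow, and our lower bounds show that the remaining ambiguity cannot be removed.

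Section 2 presents the model, the test and the theorems, and Section 3 discusses their scope. Assumptions and proofs are in the Appendices.

## 2. Methods

### 2.1. Notation and model

For each exposure level $e\in\{0,1\}$ we observe $n$ independent copies of $(Y,G)$, where $Y$ is binary and $G\sim N(0,\Sigma)$ in $\mathbb R^p$. The two samples are independent, and

$$\Pr(Y=1\mid G,e)=h(\eta_e+G'\vartheta_e),\qquad \vartheta_e=\vartheta+e\beta. \tag{1}$$

The inverse link $h$ is known. The logistic model has $h(x)=1/(1+\exp(-x))$, and the probit model has $h=\Phi$. We test

$$H_0:\beta=0\qquad\text{versus}\qquad H_1:\beta\ne0.$$

The intercepts $\eta_e$, the main effects $\vartheta$ and the covariance $\Sigma$ are unknown. Assumptions C1–C3 in Appendix A bound their sizes by a constant $B$ and require $n^{1+\epsilon}\le p\le n^2$. They impose no sparsity.

Fix $\alpha\in(0,1/2)$. The minimax separation $\rho_k$ is the infimum of all $\rho$ for which some test has size at most $\alpha$, and has power at least $1-\alpha$ whenever $\|\beta\|_0\le k$ and $|\beta|\ge\rho$.

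Here $|\cdot|$ is the Euclidean norm. We write $x_T$ for $x$ with the coordinates outside $T$ set to zero, and $\|x\|_{(k)}=\max_{|T|\le k}|x_T|$. The symbol $\lesssim$ hides constants depending only on $(\alpha,B,\epsilon,h)$, and $\lessapprox$ also hides a fixed power of $\log n$. All statements are for sufficiently large $n$. Put

$$\omega^2=\sqrt p/n,\qquad \omega_k^2=k\{1+\log(p/k)\}/n,\qquad \ell=\lceil\log n\rceil .$$

### 2.2. Related existing methods

Let $F(x,t)=E\,h(x+\sqrt t\,\xi)$ with $\xi\sim N(0,1)$, and let $f=\partial_xF$. Define $x(\pi,t)$ by $F(x(\pi,t),t)=\pi$, and set

$$S(\pi,t)=f(x(\pi,t),t),\qquad K=\partial_\pi\log S,\qquad V=tS^2 .$$

Group $e$ has prevalence $\pi_e=E(Y\mid e)$ and genetic variance $t_e=\vartheta_e'\Sigma\vartheta_e$. Gaussian integration by parts gives, for every $w\in\mathbb R^p$,

$$m_e:=E(YG\mid e)=S(\pi_e,t_e)\Sigma\vartheta_e,\qquad E\{(Y-\pi_e)(w'G)^2\mid e\}=K(\pi_e,t_e)(w'm_e)^2. \tag{2}$$

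Under $H_0$ we therefore have $D(t_0)=0$, where

$$D(t)=m_1-A(t)m_0,\qquad A(t)=S(\pi_1,t)/S(\pi_0,t).$$

Penalized score tests rely on estimating $\vartheta$. If all main effects are too small to be selected, the interaction score with the exposure coded as $\pm1$ estimates $(m_1-m_0)/2$. This is generally nonzero under $H_0$.

The moment method of Chen et al. (2024) uses the first identity in (2) and recovers $t_0$ from $V(\pi_0,t_0)=m_0'\Sigma^{-1}m_0$. It requires $\Sigma^{-1}$. The analogous variance in a linear model cannot be estimated consistently when $\Sigma$ is unknown and $p\ge n^{1+\epsilon}$ (Verzelen and Gassiat, 2018; see also Kong and Valiant, 2018).

### 2.3. New test statistics

We reject $H_0$ when no value of $t$ is compatible with the data. Split each group into three folds of size $\lfloor n/3\rfloor$. In fold $i$, let $\hat m_e^{(i)}$ be the average of $YG$ in group $e$, and let $\hat\Sigma^{(i)}$ be the average of $GG'$ in group 0. Let $\hat\pi_e$ be the fold 1 prevalence, projected onto the interval $\mathcal P=F([-B,B]\times[0,B^3])$. Define

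$$\hat D^{(i)}=\hat m_1^{(i)}-\frac{S(\hat\pi_1,t)}{S(\hat\pi_0,t)}\hat m_0^{(i)},\qquad \hat q^{(i)}(b)=\hat m_0^{(i)}-\hat\Sigma^{(i)}b .$$

The second quantity estimates the residual score $q(b)=m_0-\Sigma b$.

Fold 1 supplies two families of pilot vectors. Let $\mathcal K$ consist of $p$ and the powers of two $1,2,4,\dots$ below $p$.

* **Directions.** For $k\in\mathcal K$, keep the $k$ coordinates of $\hat m_0^{(1)}$ that are largest in absolute value, and normalize to a unit vector $w_k$.
* **Sparse fits.** For $k\in\mathcal K$ with $k\le n/\ell^6$, start from $b_0=0$ and $T_0=\emptyset$. For $0\le j<\ell^2$, form $T_{j+1}$ by adding to $T_j$ the $k$ coordinates outside it where $\hat q^{(1)}(b_j)$ is largest in absolute value. Then put $b_{j+1}=b_j+B^{-1}\hat q^{(1)}(b_j)_{T_{j+1}}$.

Set $\Lambda=1$ for $w=w_p$ and for $b=0$, and $\Lambda=\ell^2$ for all other pilots. Call $t$ *compatible* if, for all pilot directions $w$ and fits $b$,

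$$\hat D^{(2)\prime}\hat D^{(3)}\le C_0\omega^2,\qquad \|\hat D^{(2)}\|_{(k)}\le C_0\omega_k\quad(1\le k\le p), \tag{T1}$$

$$\big|\operatorname{ave}\{(Y-\hat\pi_0)(w'G)^2\}-K(\hat\pi_0,t)(w'\hat m_0^{(2)})^2\big|\le C_0\Lambda/\sqrt n, \tag{T2}$$

$$\big|V(\hat\pi_0,t)-2b'\hat m_0^{(2)}+b'\hat\Sigma^{(2)}b\big|\le B\,\hat q^{(2)}(b)'\hat q^{(3)}(b)+C_0\Lambda\omega^2, \tag{T3}$$

$$\big|\hat D^{(2)\prime}\hat q^{(3)}(b)\big|\le C_0\Lambda\omega^2. \tag{T4}$$

The average in (T2) is over fold 2 of group 0, and $C_0$ is a sufficiently large constant. Search for a compatible $t$ on a grid of mesh $1/n$ in $[0,B^3]$, and then repeat the procedure with the groups exchanged. The test rejects if either search fails. It runs in polynomial time and does not use the sparsity of $\beta$.

**Remark 1** *Condition (T1) combines sum-type and maximum-type statistics, in the spirit of aiSPU. The other conditions prevent a wrong $t$ from absorbing a true interaction. Condition (T2) checks the curvature of the risk, (T3) bounds the unexplained genetic variance, and (T4) compares the two groups along the polygenic background.*

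### 2.4. Size and power

**Theorem 1.** *Assume C1–C3. For the logistic and probit links, the test has size at most $\alpha$. There is a constant $C$ such that, for every $1\le k\le p$, its power is at least $1-\alpha$ whenever $\|\beta\|_0\le k$ and*

*(i) for the logistic link, $n|\beta|^2\ge C\min\{(\log n)^C\,\Psi(k),\ p/\sqrt n\}$;*

*(ii) for the probit link, $n|\beta|^2\ge C\min\{k+k\log(p/k),\ \sqrt p\}$.*

### 2.5. Minimax lower bounds

**Theorem 2.** *Assume C1–C3 and the logistic link. For every $1\le k\le p$,*

$$n\rho_k^2\gtrsim\min(k,\sqrt p)+p^{1/4}+\min\{k^3/n^{2+3\epsilon},\ p/\sqrt n,\ n\}. \tag{3}$$

*Consequently, uniformly in $k$,*

$$n\rho_k^2=n^{o(1)}\Psi(k),\qquad\text{and moreover}\qquad \rho_p^2\asymp\min(p/n^{3/2},1).$$

The consequences follow from (3) and Theorem 1, because $|\beta|\le2B$ and C3 remains true when $\epsilon$ is decreased.

**Theorem 3.** *Assume C1–C3. Let $h$ be an infinitely differentiable distribution function with $h'>0$.*

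*(i) If $h$ is a normal distribution function, then $\min(k,\sqrt p)\lesssim n\rho_k^2\lesssim\min\{k+k\log(p/k),\sqrt p\}$.*

*(ii) Otherwise, for all sufficiently large $B$, the bound (3) holds with its right side divided by $(\log n)^6$.*

Thus, up to location and scale, only the probit link permits the oracle rate.

**Remark 2** *In the last two regimes of the table, the least favorable alternatives multiply all genetic effects by a common factor in one group. This pattern, known as amplification, has been reported to be the main form of gene-by-sex interaction in complex traits (Zhu et al., 2023).*

## 3. Discussion

Adaptive testing of interactions does not require sparse main effects, or even a consistent estimate of them. Under the logistic link, the oracle rate is attainable up to logarithms for $p^{1/4}\le k\le n^{2/3}p^{1/6}$, and a polynomial loss is unavoidable on either side of this range. The logistic and probit links, often treated as interchangeable, lead to different orders of sample size.

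The upper bounds use Gaussian markers, independence of markers and exposure, and prospective sampling. The lower bounds also apply to any larger model. The constant $C_0$ is chosen for the theory, and we report no numerical study. Calibrated p-values, discrete genotypes, case-control sampling and the exact logarithmic factors remain to be studied.

## Appendix A. Assumptions

The constants $B\ge2$ and $\epsilon\in(0,1]$ are fixed.

**C1.** In both groups $G\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/B,B]$.

**C2.** $|\eta_e|\le B$ and $|\vartheta_e|\le B$ for $e=0,1$.

**C3.** $n^{1+\epsilon}\le p\le n^2$.

These imply $t_e\in[0,B^3]$, $\pi_e\in\mathcal P$ and $n^{-1/2}\le\omega^2\le1$.

## Appendix B. Properties of the link

Suppose $h'>0$ and all derivatives of $h$ are bounded. Then $S$, $K$ and $V$ are smooth on the compact set $\mathcal P\times[0,B^3]$, and $S\asymp1$ there. The heat equation $F_t=f_x/2$ gives $\partial_tx(\pi,t)=-f_x/(2f)$. Hence

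$$\partial_t\log S(\pi,t)=\tfrac12(\log f)_{xx}\big(x(\pi,t),t\big). \tag{4}$$

**Lemma 1.** *The following hold on $\mathcal P\times[0,B^3]$.*

*(a) $\partial_tV\gtrsim1$, and $y\mapsto S(\pi,|y|^2)y$ is uniformly Lipschitz and strongly monotone on $\{|y|^2\le B^3\}$.*

*(b) If $h$ is a normal distribution function, then $A(t)$ does not depend on $t$.*

*(c) If $h$ is logistic and $|\pi_1-\frac12|\le|\pi_0-\frac12|$, then $|A(t)-A(t_0)|\lesssim|K(\pi_0,t)-K(\pi_0,t_0)|$.*

**Proof.** (a) By (4), $\partial_tV=S^2\{1+t(\log f)_{xx}\}$. Let $Z$ have distribution function $h$. For $t>0$ the expression in braces equals $\operatorname{var}(Z\mid Z+\sqrt t\xi=x)/t>0$, and at $t=0$ it equals 1. Compactness gives the first claim. The Jacobian of the map is symmetric, with eigenvalues $S$ and $\partial_tV/S$, which gives the second.

(b) If $h(x)=\Phi(ax+b)$, then $S(\pi,t)=a\,\Phi'(\Phi^{-1}(\pi))/\sqrt{1+a^2t}$.

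(c) We propagate the sign of a third derivative along the heat flow, an idea related to the GHS inequality (Ellis et al., 1976). Put $y=(\log f)_x$ and $z=y_{xx}$. Then $y_t=y_{xx}/2+yy_x$, so

$$z_t=\tfrac12z_{xx}+yz_x+3y_xz .$$

All $x$-derivatives of $\log f$ are bounded, since $|h^{(j)}|\lesssim h'$ for each $j\ge1$. By symmetry $z(0,t)=0$, and $z(x,0)=-2h''(x)>0$ for $x>0$.

The parabolic maximum principle and Hopf's boundary lemma (Protter and Weinberger, 1967, Chapter 3) give $z(x,t)>0$ for $x>0$ and $z_x(0,t)>0$ for $t>0$. Also $z_x(0,0)=1/4$. Since $z$ is odd in $x$, the ratio $z/x$ is bounded below by a positive constant on compact sets.

By (4), $\partial_tK=z/(2f)$. Since $x(\pi,t)/(\pi-\frac12)\asymp1$, it follows that

$$|K(\pi_0,t)-K(\pi_0,t_0)|\gtrsim|\pi_0-\tfrac12|\,|t-t_0|.$$

Smoothness gives $|A(t)-A(t_0)|\lesssim|\pi_1-\pi_0||t-t_0|$, and $|\pi_1-\pi_0|\le2|\pi_0-\frac12|$. ∎

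## Appendix C. Proof of Theorem 1

**Step 1: concentration.** The vectors $YG$ are uniformly sub-Gaussian. Cover each coordinate subspace by a net, apply sub-Gaussian and Bernstein tail bounds, and take a union bound. With probability $1-o(1)$,

$$\|\hat m_e^{(i)}-m_e\|_{(k)}\lesssim\omega_k,\qquad \|(\hat\Sigma^{(1)}-\Sigma)b\|_{(k)}\lesssim\omega_k|b|. \tag{5}$$

The first bound holds for all $e,i,k$. The second holds for all $k$ with $\omega_k\le1$ and all $k$-sparse $b$. By Chebyshev's inequality, outside an event of arbitrarily small fixed probability,

$$|\hat\pi_e-\pi_e|\lesssim n^{-1/2},\qquad |m_0'(\hat m_0^{(1)}-m_0)|\lesssim|m_0|n^{-1/2}. \tag{6}$$

Consider the sparse fits for one $k\le n/\ell^6$. Write $q_j=q(b_j)$ and $L_j=q_j'\Sigma^{-1}q_j$. As long as $L_j\le L_0+1$, we have $|b_j|\lesssim1$. Then (5) bounds the error of $\hat q^{(1)}(b_j)$ on any $k(\ell^2+1)$ coordinates by $\tilde\omega=C(k\ell^3/n)^{1/2}$. Expanding $L_{j+1}$ and using $\Sigma\preceq BI$ gives

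$$L_{j+1}\le L_j-\{|(q_j)_{T_{j+1}}|^2-\tilde\omega^2\}/B. \tag{7}$$

Since $\ell^2\tilde\omega^2=o(1)$, induction shows that all fits are bounded and that (7) holds for every $j<\ell^2$.

Now condition on fold 1. The vectors $YG$ and $G(Y-G'b)$ have bounded means, and covariances of bounded operator norm. An inner product of their averages over two different folds therefore has variance $O(1/n+p/n^2)=O(\omega^4)$. The scalar averages in (T2) and (T3) have variance $O(1/n)$.

There are $O(\ell^3)$ pilots, and the statistics depend on $t$ and $\hat\pi_e$ only through smooth coefficients. Chebyshev's inequality, a union bound, (5) and (6) thus give an event of probability at least $1-\alpha$ with the following property. In both runs, every statistic in (T1)–(T4) is within $C\omega^2$, $C\omega_k$, $C\Lambda/\sqrt n$ or $C\Lambda\omega^2$, respectively, of its population value, uniformly in $t$. The constant $C$ does not depend on $C_0$. We work on this event.

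**Step 2: size.** By (2),

$$V(\pi_0,t_0)-2b'm_0+b'\Sigma b=q(b)'\Sigma^{-1}q(b)\in[0,B|q(b)|^2]. \tag{8}$$

Under $H_0$ we also have $D(t_0)=0$. For large $C_0$, the grid point nearest to $t_0$ is therefore compatible in both runs.

**Step 3: consequences of acceptance.** Suppose the test accepts and $\|\beta\|_0\le k$. It suffices to bound $|\beta|$. We may round $k$ up to an element of $\mathcal K$. By symmetry, we may assume $|\pi_1-\frac12|\le|\pi_0-\frac12|$.

Take a compatible $t$, and put $D=D(t)$ and $\delta=A(t_0)-A(t)$. Conditions (T1), (T3) and (T4), together with (8) and Lemma 1(a), give

$$|D|\lesssim\omega,\qquad\|D\|_{(j)}\lesssim\omega_j,\qquad|\delta|\lesssim|q(b)|^2+\Lambda\omega^2,\qquad|D'q(b)|\lesssim\Lambda\omega^2 \tag{9}$$

for all $j$ and all fits $b$. With $\Delta=S(\pi_1,t_1)/S(\pi_0,t_0)-A(t)$, we have two decompositions:

$$D=\Sigma\{S(\pi_1,t_1)\vartheta_1-S(\pi_1,t_0)\vartheta_0\}+\delta m_0=S(\pi_1,t_1)\Sigma\beta+\Delta m_0. \tag{10}$$

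Both $\delta$ and $\Delta$ are bounded. Put $R=\|m_0\|_{(k)}$ and $\tau=|m_0|$. Take the inner product of each decomposition with $\beta$, using Lemma 1(a) for the first. This yields

$$|\beta|\lesssim\min(\omega,\omega_k)+\min(|\delta|,|\Delta|)\,R. \tag{11}$$

If $h$ is a normal distribution function, then $\delta=0$, and (11) proves part (ii).

From now on $h$ is logistic. Condition (T2) and Lemma 1(c) give

$$|\delta|(w'm_0)^2\lesssim\Lambda/\sqrt n \tag{12}$$

for every pilot direction. By (5), $w_k'm_0\ge R-C\omega_k$. Therefore

$$R\lesssim\omega_k\qquad\text{or}\qquad|\delta|R^2\lessapprox n^{-1/2}. \tag{13}$$

**Step 4: $|\beta|^2\lesssim p/n^{3/2}$.** Note that $\omega^2\le p/n^{3/2}$, so by (11) we may assume $\tau>\omega$. Then (5) and (6) give $m_0'\hat m_0^{(1)}\ge\tau^2/2$ and $|\hat m_0^{(1)}|\lesssim\sqrt{p/n}$. Hence $w_p'm_0\gtrsim\tau^2\sqrt{n/p}$, and (12) gives $|\delta|\tau^4\lesssim p/n^{3/2}$.

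Taking $b=0$ in (9) gives $|\delta|\lesssim\tau^2$. Thus $\delta^2R^2\lesssim|\delta|\tau^4\lesssim p/n^{3/2}$, and (11) applies.

**Step 5: $|\beta|^2\lessapprox\omega^2+(k/n)^3$.** We may assume that $|\beta|$ exceeds a large multiple of $\omega$. Then (11) gives $|\beta|\lesssim|\delta|R$, and in particular $\tau\gtrsim\omega$. By (10),

$$|\delta|\tau\lesssim|D|+|\beta|\lesssim|\delta|R,$$

so $\tau\lesssim R$. Now (9) gives $|\delta|\lesssim R^2$, and hence $|\beta|\lesssim R^3$.

This proves the claim in the first case of (13). In the second case we also have $|\beta|\lessapprox1/(\sqrt nR)$. Multiplying its cube by $|\beta|\lesssim R^3$ gives $|\beta|^2\lessapprox n^{-3/4}\le\omega^2$.

**Step 6: $|\beta|^2\lessapprox(k+p^{1/4})/n$.** This is trivial if $k>n/\ell^6$. Otherwise, consider the fits for this $k$ and put $U_j=T_j\cup\operatorname{supp}(\beta)$. We claim that for some $j\le\ell^2$,

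$$|(q_j)_{U_j}|\le|q_j|/(2B^2)+3\tilde\omega. \tag{14}$$

The choice of $T_{j+1}$ ensures $|(q_j)_{T_{j+1}}|\ge|(q_j)_{U_j}|-2\tilde\omega$. If (14) fails at $j$, then (7) gives $L_{j+1}\le\{1-1/(4B^6)\}L_j$. If it fails at every $j<\ell^2$, then $|q_{\ell^2}|\le\tilde\omega$, so it holds at $j=\ell^2$. This proves the claim.

Fix such a $j$ and write $q=q_j$. By (10), $D=\Sigma d+\Delta q$, where $d=S(\pi_1,t_1)\beta+\Delta b_j$ is supported on $U_j$. From $|d|^2/B\le d'(D-\Delta q)$, (9) and (14),

$$|d|\le C\tilde\omega+|\Delta||q|/(2B).$$

Substituting this into $\Delta|q|^2=D'q-d'\Sigma q$ and using (9), we obtain

$$|\Delta||q|^2\lessapprox\omega^2+\tilde\omega|q|,\qquad|\delta|\lessapprox|q|^2+\omega^2 .$$

Use the first inequality if $|q|^2>\omega+\tilde\omega^{2/3}$, and the second otherwise. In both cases,

$$\min(|\delta|,|\Delta|)\lessapprox\omega+(k/n)^{1/3}.$$

If $R\lesssim\omega_k$, then (11) already gives the claim. Otherwise (13) gives

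$$\min(|\delta|,|\Delta|)^2R^2\lessapprox\frac{\omega+(k/n)^{1/3}}{\sqrt n}=\frac{p^{1/4}+k^{1/3}n^{1/6}}n .$$

Since $k^{1/3}n^{1/6}\le k+n^{1/4}$, the claim follows from (11).

Part (i) now follows from Step 6 when $k\le\sqrt p$, and from Steps 4 and 5 with $|\beta|\le2B$ otherwise. The bound $p/\sqrt n$ holds for every $k$ by Step 4. ∎

## Appendix D. Proofs of Theorems 2 and 3

For each term of (3), we construct a null prior and an alternative prior. Each gives probability $1-o(1)$ to its parameter set, and the resulting laws of the data are within total variation (TV) distance $(1-2\alpha)/2$. No test can then have both error probabilities at most $\alpha$.

### D.1. The oracle term

This argument is standard (Ingster et al., 2010) and applies to every link in Theorem 3. By monotonicity in $k$, assume $k\le\sqrt p$. Take $\Sigma=I$, $\vartheta=0$ and $\eta_0=0$.

Under the alternative, take $\eta_1=0$ and $\beta=\rho k^{-1/2}1_T$, with $T$ a uniformly chosen set of size $k$. Under the null, choose $\eta_1$ to give the same prevalence.

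Since $|h(u)-h(0)|\lesssim|u|$, we have $\operatorname{var}h(G'\beta)\lesssim\rho^2$. For two independent draws $\beta,\beta^*$, the Hermite expansion then gives $\operatorname{cov}\{h(G'\beta),h(G'\beta^*)\}\le C\beta'\beta^*$. Consequently the chi-squared divergence satisfies

$$1+\chi^2\le E\exp(Cn\rho^2|T\cap T^*|/k)\le\exp\big[(k^2/p)\{\exp(Cn\rho^2/k)-1\}\big].$$

This is close to 1 if $\rho^2=ck/n$ with $c$ small. Hence $n\rho_k^2\gtrsim\min(k,\sqrt p)$.

### D.2. Three lemmas

Fix $J=\lceil3/\epsilon\rceil$. For $1\le j\le J$, put

$$\lambda_j=1+j/J,\qquad\kappa_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}.$$

Lagrange interpolation and partial fractions give

$$\sum_j\kappa_j\lambda_j^i=1\{i=0\}\quad(0\le i<J),\qquad 1-\sum_j\frac{\kappa_j}{1-\lambda_jx}=\prod_j\Big(1-\frac1{1-\lambda_jx}\Big). \tag{15}$$

Let $\Sigma$ have eigenvalues $\lambda_j$ with multiplicities $d_j\ge\lfloor p/J\rfloor$, and Haar distributed eigenvectors. Let $N=2n$, and let $\mathbb G$ be the $N\times p$ design matrix.

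The first lemma says that an unknown covariance can make genetic variance look like independent noise. Verzelen and Gassiat (2018) found this phenomenon in linear regression. We need a version with no residual noise, and we give a direct proof.

**Lemma 2.** *Let $0<\gamma\le1$ and $v=\gamma/(4J\max_j|\kappa_j|)$. Let $\theta\sim N(0,\gamma I/p)$ be independent of $\Sigma$. There is a vector $\tilde\theta=\tilde\theta(\theta,\Sigma)$, with $|\tilde\theta|^2\lesssim\gamma$ with probability $1-o(1)$, such that*

$$\mathrm{TV}\big\{(\mathbb G,\ \mathbb G\theta+\sqrt v\,\xi_0),\ (\mathbb G,\ \mathbb G\tilde\theta+n^{-1}\sqrt v\,\xi_0)\big\}=o(1),$$

*where $\xi_0\sim N(0,I_N)$ is independent of everything else.*

**Proof.** Condition on the coordinates of $\theta$ in the eigenbasis of $\Sigma$; they are independent of that basis. Let $\nu_j$ be $\lambda_j$ times the squared norm of the component of $\theta$ in eigenspace $j$. With probability $1-o(1)$, all $\nu_j\ge\gamma/(2J)$.

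For $0\le s\le1-n^{-2}$, rescale these components so that $\nu_j$ becomes $\nu_j(s)=\nu_j+sv\kappa_j>0$. Call the resulting vector $\theta_s$, and put $u=\mathbb G\theta_s+\sqrt{(1-s)v}\,\xi_0$. The endpoint $s=1-n^{-2}$ defines $\tilde\theta$.

Given $H=\mathbb G\mathbb G'$ and $u$, the matrix $\mathbb G$ is uniformly distributed among the matrices with Gram matrix $H$, for every $s$. It therefore suffices to compare the laws of $(H,u)$. Rotating within each eigenspace, we may write

$$H=\sum_j\lambda_j(\xi_j\xi_j'+W_j),\qquad u=\sum_j\sqrt{\nu_j(s)}\,\xi_j+\sqrt{(1-s)v}\,\xi_0 .$$

Here $\xi_j\sim N(0,I_N)$, each $W_j$ is standard Wishart with $d_j-1$ degrees of freedom, and all are independent.

For symmetric $\Theta$, put $R_j=(I-2\mathrm i\lambda_j\Theta)^{-1}$. The characteristic function $\chi_s=E\exp(\mathrm i\operatorname{tr}\Theta H+\mathrm iz'u)$ equals a factor not depending on $s$ times

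$$\exp\Big[-\tfrac12z'\Big\{\sum_j\nu_j(s)R_j+(1-s)vI\Big\}z\Big].$$

By (15), $\partial_s\chi_s=\frac v2\,z'\prod_j(I-R_j)z\,\chi_s$.

Inserting $I-W_j/(d_j-1)$ in the expectation defining $\chi_s$ multiplies it by $I-R_j$. Inserting $\xi_0\xi_0'-I$ multiplies it by $-(1-s)vzz'$. With $M=\prod_j\{I-W_j/(d_j-1)\}$, independence therefore gives

$$\partial_s\chi_s=-\frac1{2(1-s)}E\big\{(\xi_0'M\xi_0-\operatorname{tr}M)\exp(\mathrm i\operatorname{tr}\Theta H+\mathrm iz'u)\big\}.$$

The right side is the Fourier transform of a signed measure with total variation at most $(E\|M\|_F^2)^{1/2}/(1-s)$. Since $E\{I-W_j/(d_j-1)\}^2=(N+1)I/(d_j-1)$, we have

$$E\|M\|_F^2\lesssim n(n/p)^J\le n^{-2}.$$

Integrating over $s$ and using uniqueness of Fourier transforms bounds the TV distance by $O(n^{-1}\log n)$. ∎

The second lemma compares two mixtures through the prediction of a single observation. Replacing observations one at a time would cost a factor $n$ in TV distance. Subsampling reduces this to $\sqrt n$.

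**Lemma 3.** *Draw $\vartheta$ from a prior, independently of the markers. Let $P_s$ be the law of $n$ observations per group with success probability $g_s=g_0+s\psi\in(0,1)$, $0\le s\le1$, where $g_0$ and $\psi$ are functions of $(G,\vartheta,e)$.*

*In the same model with $2n$ observations per group, select one observation. Let $\langle\cdot\rangle$ average over the posterior of $\vartheta$ given all the other observations, with the selected $G$ held fixed. Then*

$$\mathrm{TV}(P_0,P_1)^2\le8n\,\mathcal I,\qquad\mathcal I=\sup_{s,e}E\frac{\langle\psi\rangle^2}{\langle g_s\rangle(1-\langle g_s\rangle)} .$$

**Proof.** Arrange the enlarged sample in $2n$ pairs, each within one group. Independent random signs $\sigma_i$ choose one observation from each pair. Let $\phi(\sigma)\in[0,1]$ be the value of a test on the chosen sample. Put $\bar\phi=E_\sigma\phi$ and $\phi_i=E_\sigma(\sigma_i\phi)$. By Bessel's inequality, $\sum_i\phi_i^2\le1$.

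Let $Z_{i\pm}=(Y-g_s)\psi/\{g_s(1-g_s)\}$ be the scores of the two observations in pair $i$. The variable $\bar\phi\mp\phi_i$ does not involve observation $i\pm$, so $E(Z_{i\pm}\bar\phi)=\pm E(Z_{i\pm}\phi_i)$. Hence

$$\frac d{ds}E\bar\phi=\sum_iE\{(Z_{i+}-Z_{i-})\phi_i\}.$$

We may replace each score by its conditional expectation given the enlarged sample. By Bayes' formula, this equals $\langle\psi\rangle/\langle g_s\rangle$ if $Y=1$, and $-\langle\psi\rangle/(1-\langle g_s\rangle)$ if $Y=0$. Its second moment is at most $\mathcal I$. The Cauchy–Schwarz inequality bounds the derivative by $\sqrt{8n\mathcal I}$. Since $E\bar\phi$ is the rejection probability under $P_s$, integration over $s$ finishes the proof. ∎

Below, $G_*\sim N(0,1)$ is one additional observed marker, independent of $G$. Using $p+1$ markers instead of $p$ affects only constants.

**Lemma 4.** *Fix $\Sigma$ as above. Let $\vartheta$ have i.i.d. centered coordinates, bounded by $n^{-1/2}$ and with variance $O(\gamma/p)$. Suppose the success probability in each group has the form $g(rG_*,G'\vartheta)$, where*

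$$|\partial_2g|+|\partial_2^2g|\lesssim g(1-g). \tag{16}$$

*Let $\vartheta,\vartheta^*$ be independent posterior draws given at most $4n$ observations, and put $Q=\vartheta'\Sigma\vartheta^*$. Then*

$$0\le EQ\lesssim n\gamma^2/p,\qquad EQ^2\lesssim n^2\gamma^4/p^2+\gamma^2/p .$$

**Proof.** We have $EQ=E|\Sigma^{1/2}\langle\vartheta\rangle|^2$ and $EQ^2\le4E\|\langle\vartheta\vartheta'\rangle\|_F^2$. It suffices to prove, for $j\ne l$,

$$E\langle\vartheta_j\rangle^2\lesssim n(\gamma/p)^2,\qquad E\langle\vartheta_j^2\rangle^2\lesssim(\gamma/p)^2,\qquad E\langle\vartheta_j\vartheta_l\rangle^2\lesssim n^2(\gamma/p)^4. \tag{17}$$

Revealing all the other coordinates can only increase the left sides, so we condition on them. Let $L(x)$ be the likelihood ratio of $(\vartheta_j,\vartheta_l)=x$ against $x=0$. Norms below are taken under $x=0$, and $\int$ denotes integration over the prior of $x$.

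Let $Z$ be the score at $x=0$, and put $W=\sum_i(G_{ij}^2+G_{il}^2)$. By (16),

$$\log L=x'Z+O(|x|^2W),\qquad\nabla\log L=Z+O(|x|W),\qquad\nabla^2\log L=O(W).$$

The vector $Z$ is a sum of independent centered sub-Gaussian vectors. Thus $|Z|/\sqrt n$ and $W/n$ have bounded exponential moments of any fixed order. Uniformly over $|x_1|,|x_2|\le n^{-1/2}$, it follows that

$$\|L^{\pm1}\|_4\lesssim1,\qquad\|\partial_1L\|_4\lesssim\sqrt n,\qquad\|\partial_1\partial_2L\|_4\lesssim n .$$

The second moment of the posterior mean of a function $a(x)$ is

$$E_{x=0}\frac{(\int aL)^2}{\int L}\le\Big\|\int aL\Big\|_4^2\,\Big\|\int L^{-1}\Big\|_2\lesssim\Big\|\int aL\Big\|_4^2 .$$

Taking $a=x_1^2$ gives the middle bound in (17). Because the prior is centered, for $a=x_1$ we may replace $L$ by $L(x)-L(0,x_2)$, whose norm is $O(\sqrt n|x_1|)$. For $a=x_1x_2$ we may replace it by $L(x)-L(x_1,0)-L(0,x_2)+1$, whose norm is $O(n|x_1x_2|)$. These give the other two bounds. ∎

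### D.3. Proof of Theorem 2

We prove (3) for any smooth distribution function $h$ with $h'>0$ that is logistic outside a compact set and satisfies

$$(\log h')''(x_0)\ne(\log h')''(x_1)\quad\text{for some }x_0,x_1\in(-B,B). \tag{18}$$

For such links, $|h^{(j)}|\lesssim h(1-h)\asymp\exp(-|x|)$ for each $j\ge1$. The logistic link satisfies (18), because $(\log h')''=-2h'$.

**Step 1: the priors.** Let $c_0$ be a small constant. The marker $G_*$ has main effect $r$, and the background effects are $\vartheta=\theta+\theta^{\rm sp}$, with $\theta$ and $v\asymp\gamma$ as in Lemma 2. There are two cases.

*Case A (one interaction).* Take $r=p^{-1/8}$, $\gamma=c_0p^{1/4}/\sqrt n$ and $\theta^{\rm sp}=0$.

*Case B (many interactions).* We may assume $k>\sqrt p$, since otherwise the first term of (3) dominates the third. Take $r=0$ and

$$\gamma=c_0\min\{kn^{-1-\epsilon},\ p^{1/3}/\sqrt n,\ 1\}.$$

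In this case we imitate a partly Gaussian vector by a sparse one. The device is moment matching, as in Cai and Low (2011) and Carpentier and Verzelen (2019). Put $\mu=k/(2p\sum_j|\kappa_j|)$ and $b^2=\gamma/(p\mu)\lesssim n^{-1-\epsilon}$. For weights $c_j\ge0$, define

$$X(c)=b\sum_j\sqrt{\lambda_j}\,(N_j-\tilde N_j),$$

where $N_j,\tilde N_j$ are independent Poisson variables with mean $\mu c_j/(2\lambda_j)$. This variable is symmetric, and its cumulant of order $2i$ is $b^{2i}\mu\sum_jc_j\lambda_j^{i-1}$.

Let $\theta^{\rm sp}$ have i.i.d. coordinates distributed as $X(|\kappa|-\kappa)$, independently of $(\theta,\Sigma)$. By (15), each coordinate of $\vartheta$ has the same moments as $X(|\kappa|)$ through order $2J+1$.

In both cases $E\vartheta_j^{2i}\lesssim n^{-(1+\epsilon)i}$ for each fixed $i$. Setting to zero all coordinates larger than $n^{-1/2}$ in absolute value therefore changes $\vartheta$ with probability $o(1)$. We use the truncated vector in Steps 2 and 3.

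Put $t_\vartheta=\vartheta'\Sigma\vartheta$ and $t=E(t_\vartheta\mid\Sigma)\lesssim\gamma$. The number $t$ does not depend on the eigenvectors of $\Sigma$. Independence of the coordinates gives

$$E\{(t_\vartheta-t)^2\mid\Sigma\}\lesssim pE\vartheta_1^4\lesssim\gamma/n. \tag{19}$$

**Step 2: matching prevalences and slopes.** Let $\pi_e=h(x_e)$ and $\sigma^2=r^2+t$. Put $\sigma_*^2=r^2$ in Case A and $\sigma_*^2=t$ in Case B. By the implicit function theorem, there is $a_e$ near 1 with

$$a_eS\big(\pi_e,\sigma^2+(a_e^2-1)\sigma_*^2\big)=S(\pi_e,\sigma^2+v).$$

The solution is 1 when $v=0$, so (4) gives

$$a_e=1+v\{\tfrac12(\log h')''(x_e)+O(\gamma+r^2)\}.$$

By (18), $|a_1-a_0|\asymp\gamma$ when $c_0$ is small. Define the intercepts

$$\eta_e=x(\pi_e,\sigma^2+v),\qquad\tilde\eta_e=x\big(\pi_e,\sigma^2+(a_e^2-1)\sigma_*^2\big).$$

They lie in $(-B,B)$ and differ by $O(v)$. In group $e$, consider the following success probabilities, evaluated at $U=(rG_*,G'\vartheta)$:

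$$\begin{aligned}\text{Case A:}\quad&g_0(u)=F(\eta_e+u_1+u_2,v),&&g_1(u)=h(\tilde\eta_e+a_eu_1+u_2);\\ \text{Case B:}\quad&g_0(u)=F(\eta_e+u_2,v),&&g_1(u)=h(\tilde\eta_e+a_eu_2).\end{aligned}$$

Let $P_0$ and $P_1$ be the corresponding mixture laws of the data.

The law $P_0$ arises by adding independent $N(0,v)$ noise to each linear predictor. By Lemma 2, at a TV cost of $o(1)$, we may replace $\theta$ by $\tilde\theta$ and reduce the noise variance to $v/n^2$. Removing the remaining noise costs $O(1/n)$. Thus $P_0$ is within $o(1)$ of a mixture of null models (1), with intercepts $\eta_e$ and main effects $(r,\tilde\theta+\theta^{\rm sp})$.

**Step 3: $P_0$ and $P_1$ are close.** By convexity of TV distance, we may condition on $\Sigma$. Put $\psi=g_1-g_0$ and $g_s=g_0+s\psi$. Both $g_0$ and $g_1$ satisfy (16), and so does $g_s$, by concavity of $g(1-g)$.

Write $z=u_1+u_2$, with $u_1=0$ in Case B. By the mean value theorem, $\psi$ and its partial derivatives through order three are at most a constant times

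$$v(1+|z|+|u_1|)\exp\{-|z|+Cv(|z|+|u_1|)\}$$

in absolute value. Also $g_s(1-g_s)\gtrsim\exp\{-|z|-Cv(|z|+|u_1|)\}$. For small $c_0$, therefore, $\psi$ and these derivatives are $O(v\exp|u_1|)$, and

$$\psi^2\lesssim v^2\exp(|u_1|)\,g_s(1-g_s). \tag{20}$$

Suppose for a moment that $U\sim N(0,\operatorname{diag}(r^2,t))$. Step 2 then gives $E\psi=E\partial_1\psi=0$. The remaining coefficient $\zeta=E\partial_2\psi$ is $O(v)$ in Case A and zero in Case B. Given $\vartheta$, the actual variance of $U_2$ is $t_\vartheta$. By the heat equation, this changes each of the three expectations by $O(v|t_\vartheta-t|)$.

Now take independent posterior draws $\vartheta,\vartheta^*$, and evaluate $U,U^*$ at the observation selected in Lemma 3. Then $E\langle\psi\rangle^2=E\{\psi(U)\psi(U^*)\}$. Given the two draws, $(U,U^*)$ is Gaussian with cross-covariance $\operatorname{diag}(r^2,Q)$.

Multiply this cross-covariance by $y\in[0,1]$. By Gaussian integration by parts, the derivative of the conditional expectation of $\psi(U)\psi(U^*)$ with respect to $y$ is

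$$r^2E\{\partial_1\psi(U)\partial_1\psi(U^*)\}+Q\,E\{\partial_2\psi(U)\partial_2\psi(U^*)\}.$$

The second derivative is $O\{v^2(r^4+Q^2)\}$. Expand at $y=0$, where $U$ and $U^*$ are independent, and then average over the draws. This gives

$$E\langle\psi\rangle^2\lesssim v^2\mathcal E+\zeta^2EQ,\qquad\mathcal E=r^4+EQ^2+E(t_\vartheta-t)^2. \tag{21}$$

It remains to control the denominator of $\mathcal I$. Consider the event $\{|U_1|\le1,\ \langle U_2^2\rangle\le\frac12\}$. On it, $|U_2|\le1$ with posterior probability at least $\frac12$, so $\langle g_s\rangle(1-\langle g_s\rangle)\gtrsim1$. Off it, (20) and Jensen's inequality bound the ratio in $\mathcal I$ by $Cv^2\exp|U_1|$.

We have $E(\exp|U_1|;|U_1|>1)\lesssim r^4$, and $U_1$ is independent of $\langle U_2^2\rangle$. Since $t\le\frac14$ for small $c_0$,

$$\Pr(\langle U_2^2\rangle>\tfrac12)\le16E(\langle U_2^2\rangle-t)^2=16E\{(t_\vartheta-t)(t_{\vartheta^*}-t)+2Q^2\}\lesssim\mathcal E .$$

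The complementary event thus contributes $O(v^2\mathcal E)$. Combining this with (19), (21) and Lemmas 3 and 4 yields

$$\mathrm{TV}(P_0,P_1)^2\lesssim n\gamma^2r^4+\frac{n^3\gamma^6}{p^2}+\gamma^3+\frac{n^2\gamma^4}p\,1\{\text{Case A}\}.$$

In both cases the right side is $O(c_0^2)$, with a constant not depending on $c_0$.

**Step 4: $P_1$ is close to a sparse alternative.** In Case A, $P_1$ is itself a mixture of models (1). Its only interaction is $(a_1-a_0)r$, at the marker $G_*$. Hence

$$n|\beta|^2\asymp n\gamma^2r^2\asymp p^{1/4}.$$

In Case B, undo the truncation. Then replace the coordinates of $\vartheta$, one at a time, by independent copies of $X(|\kappa|)$.

The derivatives of $\log h$ and $\log(1-h)$ are bounded. So, in any one coordinate, the score has every fixed moment norm $O(\sqrt n)$, and each higher derivative of the log-likelihood has every fixed moment norm $O(n)$. It follows that the $i$th derivative of any rejection probability in that coordinate is $O(n^{i/2})$, uniformly in $\vartheta$. Taylor's theorem and the matched moments bound the total TV cost of the replacements by

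$$Cp(nb^2)^{J+1}\lesssim n^{2-\epsilon(J+1)}=o(1).$$

After the replacements, $\|\vartheta\|_0$ is binomial with mean at most $k/2$. Moreover, $|\vartheta|^2$ has mean $\gamma\sum_j|\kappa_j|$ and variance $O(\gamma^2/k)$. With probability $1-o(1)$, the interaction $\beta=(a_1-a_0)\vartheta$ is therefore $k$-sparse and satisfies

$$n|\beta|^2\asymp n\gamma^3\asymp\min\{k^3/n^{2+3\epsilon},\ p/\sqrt n,\ n\}.$$

Under all these priors, the squared norms of the coefficient vectors are $O(\gamma+r^2)$ with probability $1-o(1)$. Hence C1 and C2 hold with that probability when $c_0$ is small. Together with Section D.1, this proves (3). ∎

### D.4. Proof of Theorem 3

Part (i) follows from Section D.1, Lemma 1(b) and Steps 1–3 of Appendix C.

For part (ii), note that a density whose logarithm has constant second derivative is normal. So (18) holds for large $B$. Choose a smooth distribution function $\tilde h$ with positive density that equals $h$ on $[-B-1,B+1]$ and is logistic outside a compact set.

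Apply Section D.3 to $\tilde h$, with $\gamma$ divided by $(\log n)^2$. The TV bounds remain valid, and the squared separations decrease by at most a factor of order $(\log n)^6$. Under the null and alternative priors, the squared norms of the coefficient vectors are now $O\{(\log n)^{-2}\}$ with probability $1-o(1)$. All $2n$ linear predictors therefore lie in $[-B-1,B+1]$ with probability $1-o(1)$. Replacing $\tilde h$ by $h$ thus changes each law by $o(1)$ in total variation. ∎

## References

E. A. Boyle, Y. I. Li, and J. K. Pritchard. An expanded view of complex traits: from polygenic to omnigenic. *Cell*, 169:1177–1186, 2017.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

A. Carpentier and N. Verzelen. Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics*, 47:93–126, 2019.

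J. Chen, Q. Li, and H. Y. Chen. Testing generalized linear models with high-dimensional nuisance parameters. *Biometrika*, 110:83–99, 2023.

X. Chen, L. Liu, and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.

R. S. Ellis, J. L. Monroe, and C. M. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. *Communications in Mathematical Physics*, 46:167–182, 1976.

F. Gao and T. Wang. Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Annals of Statistics*, 50:2950–2972, 2022.

Y. I. Ingster, A. B. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4:1476–1526, 2010.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31, 2018.

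X. Lin, S. Lee, D. C. Christiani, and X. Lin. Test for interactions between a genetic marker set and environment in generalized linear models. *Biostatistics*, 14:667–681, 2013.

R. Ma, T. T. Cai, and H. Li. Global and simultaneous hypothesis testing for high-dimensional logistic regression models. *Journal of the American Statistical Association*, 116:984–998, 2021.

R. Mukherjee, N. S. Pillai, and X. Lin. Hypothesis testing for high-dimensional sparse binary regression. *Annals of Statistics*, 43:352–381, 2015.

J. M. Neuhaus and N. P. Jewell. A geometric approach to assess bias due to omitted covariates in generalized linear models. *Biometrika*, 80:807–815, 1993.

M. H. Protter and H. F. Weinberger. *Maximum Principles in Differential Equations*. Prentice-Hall, 1967.

N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24:3683–3710, 2018.

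C. Wu, G. Xu, X. Shen, and W. Pan. A regularization-based adaptive test for high-dimensional generalized linear models. *Journal of Machine Learning Research*, 21:1–67, 2020.

W. Yang, X. Guo, and L. Zhu. Score function-based tests for ultrahigh-dimensional linear models. arXiv:2212.08446, 2022.

C. Zhu, M. J. Ming, J. M. Cole, M. D. Edge, M. Kirkpatrick, and A. Harpak. Amplification is the primary mode of gene-by-sex interaction in complex human traits. *Cell Genomics*, 3:100297, 2023.

Y. Zhu and J. Bradic. Two-sample testing in non-sparse high-dimensional linear models. arXiv:1610.04580, 2016.
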